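# Learning Rules from Ambiguous Examples: a Near-Unanimity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** An ambiguous example constrains the labels of several instances without revealing them. We fix a finite set of labels and a finite language Γ for these constraints, with auxiliary variables allowed. The target is a rule list with a bounded number of k-DNF layers, and we ask for a classifier, of any form, that is compatible with most future examples. If Γ has a quasi near-unanimity polymorphism, such a classifier can be learned in polynomial time under every distribution, and a deterministic learner with unrestricted computation makes polynomially many mistakes. Otherwise one fixed class of rule lists forces exponentially many mistakes on every deterministic learner and, under the random K-SAT assumption, cannot be learned in polynomial time. In general these lower bounds use examples whose size is not bounded in advance. With two labels they hold for examples made of a single constraint.

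**Keywords:** Concept learning, Ambiguity, Compatibility, Constraint satisfaction.

## 1 Introduction

We study which forms of ambiguity allow rules to be learned efficiently. Bouthinon, Soldano & Ventos (2009), following Hirsh (1994), describe an example by a set of possibilities. A hypothesis is compatible with a positive example if it accepts some possibility, and with a negative example if it rejects some possibility. Their algorithm LEa builds a DNF greedily, and its main difficulty is to keep coherent the assumptions made about the hidden instances. They prove convergence when the hiding process sometimes reveals each short tuple of values.

As an illustration, consider mushrooms described by the atoms *ringed*, *spotted* and *pale*. Take the positive examples {{*ringed*}, {*pale*}} and {{*spotted*}}, and the negative example {{*ringed*}, {*spotted*}}. The concept *spotted* ∨ *pale* is compatible with all three. A greedy learner may cover the first example with *ringed*. It has then assumed that the negative mushroom is spotted, and can no longer cover the second example.

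The difficulty is inherent. Take literals as atoms, a negative example {{v}, {¬v}} for each variable of a CNF, and a complete positive example for each clause. A compatible disjunction exists exactly when the CNF is satisfiable. We therefore allow hypotheses outside the target language. A hypothesis must still label each instance on its own, without seeing the rest of the example.

A positive ambiguous example is a positive clause on unknown labels, and a negative one is a negative clause. We allow any finite language of constraints on any finite set of labels, assume nothing about the hiding process, and classify all these languages. The boundary is near-unanimity. It differs from the boundary for reasoning: Horn clauses and linear equations are easy to satisfy, but hard to learn from in the sense of Theorem 2.

Our learner never commits to an assumption. It keeps all short assumptions that have not been refuted, and uses a finite game on them to give each instance one of polynomially many types. The main step is to prove that the constraints remain satisfiable after all instances of the same type have been merged.

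## 2 Compatibility of rule lists with ambiguous examples

Let A be a finite set of labels and Γ a finite set of relations on A. Instances belong to {0,1}ⁿ. A hypothesis is any map from instances to A.

**Definition 1 (rule lists)**
A member of RL(k,s) consists of k-DNF formulas φ₁, …, φ_s and labels λ₀, …, λ_s. With φ₀ = *true*, it gives an instance the label λ_j of the highest layer j such that φ_j holds.

With two labels, RL(k,1) contains all k-DNF and k-CNF formulas.

**Definition 2 (compatibility)**
A *Γ-example* consists of instances x₁, …, x_r and a formula φ(y₁, …, y_r). The formula is a conjunction of constraints from Γ and equalities, on the y_i and on existentially quantified auxiliary variables. A hypothesis h is *compatible* with the example if φ(h(x₁), …, h(x_r)) holds. The *size* of the example is r plus the length of φ. It is *atomic* if φ is one constraint from Γ without auxiliary variables.

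The target is always assumed compatible with the examples.

**Definition 3 (learning)**
A *polynomial learner* receives ε, a size bound ρ, and independent examples of size at most ρ from an arbitrary distribution. In time polynomial in n, ρ and 1/ε it outputs a circuit h. With probability at least 9/10, h is incompatible with at most an ε fraction of the distribution.

An *online learner* holds a hypothesis determined by the examples seen so far. It makes a mistake when this hypothesis is incompatible with the next example. Online learners are deterministic and their computation is unrestricted.

The criterion is compatibility, since an arbitrary hiding process need not determine the true labels.

A *polymorphism* of Γ is an operation on A that preserves every relation of Γ when applied coordinatewise. An operation F of arity at least 3 is *quasi near-unanimity* if, for all a and b,

F(b,a,…,a) = F(a,b,a,…,a) = … = F(a,…,a,b) = F(a,…,a).

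It is *near-unanimity* if this value is always a.

**Theorem 1**
Let A and Γ be finite.

(a) Suppose Γ has a quasi near-unanimity polymorphism. For all fixed k and s, RL(k,s) has a polynomial learner from Γ-examples. It also has an online learner making n^{O(1)} mistakes, whatever the sizes of the examples.

(b) Suppose Γ has none. Then Γ-examples of unrestricted size force every online learner for RL(2, 2|A|) to make 2^{Ω(n)} mistakes. Under the random K-SAT assumption, this class has no polynomial learner from Γ-examples.

**Theorem 2**
If |A| = 2 and Γ has no quasi near-unanimity polymorphism, both lower bounds of Theorem 1(b) hold for RL(3,5) with atomic examples, the second under the same assumption.

The assumption is stated in Section 5. Part (a) covers, for instance, ordered labels with any mixture of the constraints y ∈ B, y ≤ y′ and |y − y′| ≤ 1, since the median preserves them all.

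Consider also the examples of Bouthinon et al., with at most r₊ possibilities when positive and r₋ when negative, for fixed r₊, r₋ ≥ 1.

- If r₊, r₋ ≤ 2, majority is a polymorphism.
- If r₊ = 1, so is the operation of arity r₋ + 2 that returns 1 when at most one argument is 0. The case r₋ = 1 is dual.

In these cases k-DNF has a polynomial learner. In all other cases it has none unless RP = NP. Indeed disjunctions label the unit vectors arbitrarily, so a learner run with ε below the inverse number of clauses would solve a satisfiability problem that is NP-complete (Schaefer, 1978).

We use the following vocabulary. A *network* has variables and constraints. A constraint e has a scope (x₁, …, x_r) and a relation R_e. A *step* (e,i,j), with i ≠ j, goes from x_i to x_j. A *walk* is a sequence of consecutive steps. A *realization* of a walk chooses a tuple of R_e for each step, with consecutive tuples agreeing at their junction.

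We rely on three published facts. Let f be a near-unanimity operation of arity m+1 on A, and call a set or relation *closed* if f preserves it.

- **F1** (Baker & Pixley, 1975). A tuple belongs to a closed relation R if each of its projections on at most m positions belongs to the corresponding projection of R.
- **F2** (Feder & Vardi, 1998; Jeavons et al., 1998). Networks over a fixed finite set of closed relations can be decided and solved in polynomial time.
- **F3** (Kozik, 2021). Consider a finite network with nonempty closed domains and closed relations, in which each relation projects onto the domain of each of its positions. Suppose that for every variable x, every value a in its domain and all nonempty walks p, q from x to x, some walk (pq)^j p has a realization from a to a. Then the network has a solution.

Kozik proves F3 for all templates of bounded width.

## 3 Learning rule lists from ambiguous examples

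In Sections 3 and 4, Γ has a quasi near-unanimity polymorphism F. We first reduce to near-unanimity.

Take a unary polymorphism π with smallest image A₀. Replacing π by a power, assume that it fixes A₀ pointwise. By minimality, a ↦ πF(a,…,a) permutes A₀. Composing πF with a power of this permutation gives a near-unanimity polymorphism f of Γ restricted to A₀. If c is the target, πc is a rule list compatible with every example read over A₀, and compatibility over A₀ implies compatibility over A.

So we assume A = A₀ = {0, …, |A|−1}. We write m+1 for the arity of f, and ⟨R⟩ for the closure of R under f.

The relation defined by the formula of an example is closed. By F1, the example is equivalent to the conjunction of its *short constraints* (x̄, R), which are its projections on at most m positions. Singletons are closed, so F2 computes these projections in polynomial time.

### 3.1 Assumptions

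Put S = (s+1)|A|. A *rule* u is a term of at most k literals together with a *rank* in {0, …, S−1}. Let x[u] be this rank if x satisfies the term, and 0 otherwise. The *label of a rank* is its residue modulo |A|. Giving the terms of layer j the rank j|A| + λ_j turns the target into a set U\* of rules, and c(x) is the label of max{x[u] : u ∈ U\*}. Empty maxima are 0.

Fix the constants

- L(0) = 1, L(κ) = 4((m+1)L(κ−1) + 1), and L = L(|A|);
- T = S + 1, and b_ℓ = m + (ℓ−1)Tm for 1 ≤ ℓ ≤ L.

The learner maintains a family 𝓗 of sets of at most b_L + 1 rules, closed under subsets. Initially 𝓗 contains all such sets, whose number M₀ is polynomial in n. We call 𝓗 *sound* if it contains every subset of U\* of size at most b_L + 1.

An *assumption* is a member of 𝓗 of size at most b_L. For an assumption σ put

top_σ(x) = max{x[u] : σ ∪ {u} ∈ 𝓗}.

We say that σ *settles x at a* if max{x[u] : u ∈ σ} = top_σ(x) and this rank has label a.

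**Proposition 1**
Let σ ⊆ τ be assumptions.

(i) We have top_τ(x) ≤ top_σ(x). If σ settles x at a, so does τ.

(ii) If |σ| < b_L, adding at most one rule to σ gives an assumption that settles x at the label of top_σ(x).

(iii) If 𝓗 is sound and σ ⊆ U\* settles x at a, then c(x) = a.

**Proof.** Closure under subsets gives

max_{u∈σ} x[u] ≤ max_{u∈τ} x[u] ≤ top_τ(x) ≤ top_σ(x),

which proves (i). For (ii), add a rule attaining top_σ(x), unless this rank is 0. For (iii), soundness places max_{u∈U\*} x[u] between max_{u∈σ} x[u] and top_σ(x). ∎

For a tuple x̄ of at most m instances, let R^ℓ(x̄) be the set of label tuples at which a single assumption of size at most b_ℓ settles all of x̄. For one instance we write D^ℓ(x).

A short constraint (x̄, R) is *absorbed* if R^L(x̄) ⊆ R. An example is absorbed if all its short constraints are.

**Algorithm 1: revise**

```
input  the family H, an example e
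begin
  if an assumption σ settles the instances of a short constraint (x̄,R)
     of e at a tuple outside R
  then remove σ and its supersets from H ;
end.
```

By Proposition 1(iii), revision preserves soundness. Each example that is not absorbed removes a set, so this happens at most M₀ times.

### 3.2 A game on assumptions

Following a constraint from one instance to the next may enlarge an assumption, so sizes can grow along a chain of constraints. The following game gives a quantity that passes through a constraint without loss.

Say that σ *favours* (x,B), for B ⊆ A, if the label of top_σ(x) lies in B. Fix ℓ < L and put d_i = b_ℓ + im, so that d_T = b_{ℓ+1}. For an assumption σ of size at most d_i, define Win_i by downward induction:

- Win_T(σ,x,B) holds if σ favours (x,B).
- For i < T, Win_i(σ,x,B) holds if no assumption τ ⊇ σ of size at most d_{i+1} satisfies Win_{i+1}(τ, x, A∖B).

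Let Σ^ℓ(x,B) be the set of assumptions σ of size at most b_ℓ such that Win₀(σ,x,B) holds.

**Proposition 2**

(i) If σ settles x at a, then Win_i(σ,x,B) holds exactly when a ∈ B.

(ii) Let x and x′ occupy positions j and j′, possibly equal, of a tuple x̄ of at most m instances. Suppose no tuple of R^{ℓ+1}(x̄) has a_j ∈ B and a_{j′} ∉ B′. Then Σ^ℓ(x,B) ⊆ Σ^ℓ(x′,B′).

**Proof.** Part (i) follows by downward induction, since every extension of σ, including σ itself, settles x at a.

For (ii), we first show that for i < T:

(∗) Win_i(σ,x,B) implies that σ favours both (x,B) and (x′,B′).

If σ does not favour (x,B), Proposition 1(ii) extends it to settle x outside B. If σ does not favour (x′,B′), extend it to settle x′ outside B′, and then to settle the rest of x̄. The resulting tuple is in R^{ℓ+1}(x̄), so x is again settled outside B. In both cases the extension has size at most d_{i+1}, and by (i) it contradicts Win_i(σ,x,B). This proves (∗).

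The hypothesis of (ii) is unchanged when (x,B) and (x′,B′) are replaced by (x′,A∖B′) and (x,A∖B). So we also have, for i < T:

(∗∗) Win_i(σ,x′,A∖B′) implies that σ favours (x,A∖B).

Now suppose Win₀(σ₀,x,B) holds and Win₀(σ₀,x′,B′) fails. The failure gives σ₁ ⊇ σ₀ with Win₁(σ₁,x′,A∖B′). Since Win₀(σ₀,x,B) holds, Win₁(σ₁,x,A∖B) fails. Repeating this argument gives σ₀ ⊆ σ₁ ⊆ … ⊆ σ_{T−1} such that Win_i(σ_i,x,B) holds for even i and Win_i(σ_i,x′,A∖B′) holds for odd i.

By (∗) and (∗∗), the labels of the ranks top_{σ_i}(x) lie alternately inside and outside B. These ranks never increase, so they strictly decrease. This requires T = S+1 distinct ranks, and there are only S. ∎

### 3.3 Types

Give each assumption a positive integer weight, and let μ^ℓ(x,B) be the total weight of Σ^ℓ(x,B). The *type* of x is the list of all sets D^ℓ(x) and all numbers μ^ℓ(x,B). Dynamic programming over 𝓗 computes it in polynomial time.

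We call x *separated* if, at every level ℓ < L, Σ^ℓ(x,B) ≠ Σ^ℓ(x,B′) implies μ^ℓ(x,B) ≠ μ^ℓ(x,B′). A *typed constraint* is a short constraint in which each instance is replaced by its type.

**Algorithm 2: learn**

```
input  ε, ρ, a source of examples
begin
  η ← ε/30 ;  H ← all sets of at most b_L + 1 rules ;
  draw t uniformly in {0, …, ⌈M₀/η⌉ − 1} ;  revise H on t examples ;
  W ← ⌈ρ L 4^|A| / η⌉ ;
  give the assumptions independent uniform weights in {1, …, W} ;
  draw ⌈M₁/η⌉ new examples ;
  keep those that are absorbed and whose instances are all separated ;
  g ← a labelling of types that satisfies their typed constraints ;
  return x ↦ g(type of x) ;         /* Any label on unseen types. */
end.
```

Here M₁ bounds the number of possible typed constraints. A type consists of a constant number of subsets of A and of integers at most M₀W. Hence M₁ is polynomial in n, ρ and 1/ε.

It remains to show that g exists. The target does not provide it, because instances of the same type can have different true labels.

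## 4 Convergence

### 4.1 Graded networks

In a network whose relations depend on a level ℓ, write B +_ℓ p for the set of final values of the level-ℓ realizations of a walk p that start in B.

**Definition 4 (graded network)**
A *graded network with Λ levels* has finitely many variables and any set of constraints. Each variable x has sets ∅ ≠ D_x^1 ⊆ … ⊆ D_x^Λ ⊆ A, and real functions μ_x^ℓ on the subsets of A for ℓ < Λ. Each constraint has relations R_e^1 ⊆ … ⊆ R_e^Λ, with R_e^ℓ contained in the product of the sets D^ℓ of its scope. For every ℓ < Λ:

- **G1.** At each position of each constraint e, every value of D^ℓ extends to a tuple of R_e^{ℓ+1}.
- **G2.** If p is a step from x to y and B +_{ℓ+1} p ⊆ B′, then μ_x^ℓ(B) ≤ μ_y^ℓ(B′). The inequality is strict if some level-ℓ realization of p starts outside B and ends in B′.
- **G3.** The function μ_x^ℓ is monotone for inclusion, and μ_x^ℓ(B) = μ_x^ℓ(B′) implies B ∩ D_x^ℓ = B′ ∩ D_x^ℓ.

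**Proposition 3**
Let 𝓗 be sound. Take as variables the types of separated instances. For each tuple x̄ of at most m separated instances, put on their types a constraint with relations R^ℓ(x̄). This network is graded with L levels.

**Proof.** Proposition 1 gives D¹(x) ≠ ∅, starting from the empty assumption. It also gives G1, since b_{ℓ+1} ≥ b_ℓ + m.

Proposition 2(ii) gives the inequality in G2, and the monotonicity in G3 when x̄ = (x). A tuple of R^ℓ(x̄) going from outside B into B′ is settled by an assumption of size at most b_ℓ. By Proposition 2(i), this assumption lies in Σ^ℓ(x′,B′) and not in Σ^ℓ(x,B), which gives strictness.

Likewise, if B and B′ differ on D^ℓ(x), then Σ^ℓ(x,B) ≠ Σ^ℓ(x,B′). Their weights differ because x is separated. ∎

Sections 4.1 to 4.3 now concern an arbitrary graded network. Fix J ≥ 1 such that the J-th power of every binary relation on A is idempotent under composition.

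**Proposition 4**
Let ℓ < Λ.

(i) G2 holds for all nonempty walks.

(ii) For every a ∈ D_x^ℓ, every walk from x has a level-(ℓ+1) realization starting at a.

(iii) Let p and q be nonempty walks from x to x, and let w = (pq)^J. If a level-ℓ realization of a nonempty word in p and q goes from a to b, then some level-(ℓ+1) realization of w goes from b to a.

**Proof.** Write + for +_{ℓ+1} and μ for μ^ℓ.

(i) Propagate B along the walk, replace the last set by B′, and apply G2 at each step. A realization that starts outside B and ends in B′ enters these sets at some step, and there the inequality is strict.

(ii) Suppose {a} + p = ∅, where p ends at y. Applying (i) to p and to its reverse gives μ_x({a}) ≤ μ_y(∅) ≤ μ_x(∅). This contradicts G3.

(iii) The level-(ℓ+1) relation of w is idempotent, hence transitive. So it suffices to treat the words p and q. Put B = {b} + w. Then B + w = B and (B ∪ {b}) + w = B. By (i) and G3, μ(B ∪ {b}) = μ(B), and so b ∈ B.

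Put B₁ = B + p and B₂ = B₁ + q. Then

μ(B) ≤ μ(B₁) ≤ μ(B₂) ≤ μ(B + w) = μ(B).

By G3, the sets B, B₁ and B₂ agree on D_x^ℓ, so all contain b. None of the inequalities is strict. Hence a level-ℓ realization of p from a to b has a ∈ B, and one of q has a ∈ B₁. Since a ∈ D_x^ℓ, in both cases a ∈ B = {b} + w. ∎

### 4.2 Trees and cycles as new constraints

A *pattern* is a finite network made of copies of variables and constraints, in which each scope consists of distinct copies of the corresponding variables. A level-ℓ realization gives each variable a value in D^ℓ and each constraint a tuple in R^ℓ.

A *tree* is a pattern whose incidence graph is a tree. A tree is *spanned* by a set Y of its variables if every constraint lies on a path between members of Y. A single variable spans a tree with no constraint.

**Definition 5 (gadget)**
A pattern P is a *d-gadget* if the following hold whenever ℓ + d ≤ Λ.

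1. Every value in D^ℓ of any one variable extends to a level-(ℓ+d) realization of P.
2. Any two distinct variables are joined by a walk in P such that the two end values of each level-ℓ realization of that walk extend to a level-(ℓ+d) realization of P.

**Proposition 5**
Take any family of d-gadgets, each with a list of distinct variables. Turn each into one constraint on the variables copied in its list, whose level-ℓ relation is the projection of its level-(d+1)ℓ realizations. Use the sets D and functions μ of level (d+1)ℓ. The result is a graded network with ⌊Λ/(d+1)⌋ levels.

**Proof.** G3 is inherited, and G1 follows from condition 1.

For G2, put λ = (d+1)ℓ. Suppose that, at level ℓ+1, the new constraint carries B into B′ between two positions. Let p be the walk of condition 2 between these positions, for level λ+1. Since λ + 1 + d = (d+1)(ℓ+1), we have B +_{λ+1} p ⊆ B′. Every level-ℓ tuple of the new constraint comes with a level-λ realization of p. Proposition 4(i) now gives both the inequality and its strictness. ∎

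For nonempty walks p, q from x to x, put w = (pq)^J. Define the pattern Z(p,q) by copying the constraints along w³p, identifying consecutive junctions, and identifying the last variable with the first. All other copies are distinct.

**Proposition 6**

(i) A tree spanned by at most d variables is a d-gadget.

(ii) Z(p,q) is a 3-gadget.

**Proof.** (i) Start from one variable, or from the path between two variables, realized at level ℓ. While a spanning variable has no value, realize the path leading to it from the part already realized. By Proposition 4(ii) this costs one level. There is no conflict, because the pattern is a tree. After at most d rounds every constraint is realized.

(ii) For each of the one or two given variables, choose a constraint containing it. One of the three w-blocks contains none of the chosen constraints. Removing this block leaves a tree spanned by its two ends, and we use the connecting walk in this tree.

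By (i), the given values extend to this tree at level ℓ+2. This realizes a nonempty word in p and q from some a to some b. By Proposition 4(iii), the removed block has a level-(ℓ+3) realization from b to a, which closes the cycle. ∎

### 4.3 Graded networks have solutions

**Proposition 7**
Let I be a graded network with Λ = L(κ) levels, constraints of arity at most m, and |D_x^Λ| ≤ κ for every x. Then there is an assignment g with g(x) ∈ ⟨D_x^Λ⟩ for every x that satisfies every relation ⟨R_e^Λ⟩.

**Proof.** We use induction on κ. For κ = 0 there are no variables. Let κ ≥ 1 and θ = (m+1)L(κ−1), so that Λ = 4(θ+1).

Apply Proposition 5 with d = 3 to all single constraints of I and all cycles Z(p,q), listing all their variables. A single constraint is a 3-gadget by G1. We obtain a graded network I₁ with θ+1 levels, whose top level corresponds to level Λ of I.

In Steps 1 to 3, levels refer to I₁. A *closed realization* of a pattern of I₁ is one that uses the closures of the top-level domains and relations. The closed realizations of a pattern form a closed relation.

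*Step 1: assign the small variables.* Call x *small* if |D_x^θ| < κ, and *large* otherwise. A large variable has D_x^θ = D_x^{θ+1}.

Restrict I₁ to its first θ levels. Take all its trees spanned by at most m copies of small variables, listing these copies. By Propositions 6(i) and 5, they define a graded network on the small variables. It has L(κ−1) levels, arity at most m, and domains of size at most κ−1.

By induction there are values g₀(x) ∈ ⟨D_x^θ⟩ for the small variables such that each of these trees has a closed realization agreeing with g₀ on its spanning variables.

*Step 2: every tree of I₁ has a closed realization.* We seek one that agrees with g₀ on all copies of small variables. Cutting the tree at these copies, we may assume that each lies in only one constraint. Let Y be the set of these copies.

Closure commutes with projection. So, by G1, any value in ⟨D_x^θ⟩ extends to a tuple of ⟨R_e^{θ+1}⟩, for each constraint e and each position of x in e. For a large variable this applies to every value in ⟨D_x^{θ+1}⟩. If Y is empty, we can therefore realize the tree one constraint at a time.

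Otherwise let Y′ ⊆ Y have between 1 and m elements. Step 1 realizes the subtree spanned by Y′, with the values g₀ on Y′. Attach the remaining constraints one at a time. Each meets the realized part in a single variable, which is either large or the sole member of Y′. The realization therefore extends each time.

Thus g₀ extends to a closed realization from every set of at most m members of Y. By F1 it extends from Y.

*Step 3: prune the domains.* Let D_x\* be the set of values a such that every tree of I₁ rooted at a copy of x has a closed realization with value a at the root. It is an intersection of closed sets, hence closed.

Each value outside D_x\* is excluded by a witness tree. If D_x\* were empty, gluing the witness trees at their roots would contradict Step 2. So D_x\* is nonempty.

Now take any constraint of I₁ and attach, at each position, the witness trees for that variable. The result is a tree. Hence every a ∈ D_x\* extends, at any position of x, to a tuple of the closure of the top relation with all entries in the sets D\*.

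*Step 4: apply F3.* Restrict each relation ⟨R_e^Λ⟩ of I to the domains D\*. The resulting network I\* has closed domains and relations. It is finite once duplicate constraints are removed.

By Step 3 applied to single constraints, each relation of I\* projects onto its domains. By Step 3 applied to Z(p,q), each a ∈ D_x\* has a realization in I\* of (pq)^{3J}p from a to a. Here we use that all variables of Z(p,q) were listed, so every tuple along the cycle lies in I\*. By F3, I\* has a solution. ∎

### 4.4 Proof of Theorem 1(a)

Let 𝓗 be sound. Propositions 3 and 7 give a labelling of types that satisfies ⟨R^L(x̄)⟩ for all tuples x̄ of at most m separated instances. If (x̄,R) is absorbed, then ⟨R^L(x̄)⟩ ⊆ R, because R is closed. So a single labelling of types satisfies all absorbed short constraints on separated instances.

*The online learner.* Use distinct powers of 2 as weights, so that every instance is separated. Predict with the labelling just obtained, and revise 𝓗 after each example. A mistake can occur only on an example that is not absorbed. There are therefore at most M₀ mistakes.

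*The polynomial learner.* The labelling g in Algorithm 2 exists, and F2 finds one in polynomial time. The output is compatible with a fresh example unless one of three events occurs.

1. *The example is not absorbed.* At most M₀ examples of any sequence cause a removal. Since t is uniform, this event has probability at most η.
2. *One of its instances is not separated.* Two distinct sets have equal weight with probability at most 1/W. This event has probability at most ρL4^{|A|}/W ≤ η.
3. *Neither of these holds, but it has a typed constraint that no kept example has.* Consider the new sample together with the fresh example. Among those that pass both tests, at most M₁ have a typed constraint shared with no other. By symmetry, this event has probability at most η.

The expected error is at most 3η = ε/10, and Markov's inequality completes the proof. ∎

## 5 Lower bounds

A random K-clause on ν variables is a uniform ordered tuple of K distinct variables with uniform signs. A randomized algorithm *refutes* formulas with M random clauses if:

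- on every satisfiable formula, it answers "satisfiable" with probability at least 3/4;
- on a 1−o(1) fraction of all formulas, it answers "random" with probability at least 3/4.

**Random K-SAT assumption** (Daniely & Shalev-Shwartz, 2016). There is a function δ(K) tending to infinity such that, for each large K, no polynomial-time algorithm refutes formulas with ν^{δ(K)} random K-clauses.

**Definition 6 (test family)**
A *test family* consists, for all ν ≥ K ≥ 2, of concepts c_α on n = O(ν) attributes, indexed by α ∈ {0,1}^ν, and of a nonempty set E(C) of examples for each K-clause C. The number and sizes of these examples are at most some Q(K). For fixed K they are computable in polynomial time. Moreover:

- **T1.** If α satisfies C, then c_α is compatible with all of E(C).
- **T2.** For every hypothesis h and every ordered K-tuple V of variables, some clause C on V is *bad* for h, meaning that h is incompatible with a member of E(C).

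**Proposition 8**
A class containing the concepts of a test family forces 2^{Ω(n)} mistakes on every online learner. Under the random K-SAT assumption it has no polynomial learner. Both statements use only examples from the sets E(C).

**Proof.** For the first statement take K = ν. By T2, at each round we can present an example from some E(C) that causes a mistake. Each such clause excludes one assignment. After 2^ν − 1 rounds some α remains, and by T1 the concept c_α is compatible with the whole sequence.

For the second, suppose a learner runs in time O((nρ/ε)^a). Fix a large K with δ(K) ≥ a+1. Put ρ = Q(K) and ε = 2^{−K−1}/Q(K).

Given a formula with M = ν^{δ(K)} clauses, generate examples by choosing a uniform clause C of the formula and a uniform member of E(C). Run the learner within its time bound. Answer "satisfiable" if it outputs a hypothesis for which at most a 2^{−K−1} fraction of the clauses is bad, and "random" otherwise. This takes polynomial time.

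If the formula is satisfiable, T1 shows that the learner has error at most ε with probability at least 9/10. The fraction of bad clauses is then at most Q(K)ε = 2^{−K−1}.

If the formula is random, the learner has seen O(ν^a) = o(M) clauses. The other clauses are independent and uniform given its output. By T2, each is bad with probability at least 2^{−K}. By Hoeffding's inequality the answer is "random" with probability 1−o(1). By Markov's inequality, this answer has probability at least 3/4 on a 1−o(1) fraction of the formulas. This contradicts the assumption. ∎

### 5.1 Any set of labels: proof of Theorem 1(b)

An instance ⟨C,a,b⟩ encodes a clause C by one attribute per literal, and each of the labels a and b by one attribute per label. Let c_α give it the label a if α satisfies C, and b otherwise.

This concept is in RL(2, 2|A|). Its lower |A| layers read b. Its upper |A| layers read a and test that C contains a literal true under α.

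Fix V. For β ∈ {0,1}^K, let C_β be the clause on V that excludes β. Introduce a variable y_z for every tuple z of labels indexed by {0,1}^K. For R ∈ Γ, impose R(y_{z¹}, …, y_{z^r}) whenever (z¹_β, …, z^r_β) ∈ R for all β. The solutions of this formula are exactly the polymorphisms of arity 2^K.

For a ≠ b, let z(β,a,b) have b at position β and a elsewhere, and attach the instance ⟨C_β,a,b⟩ to its variable. Attach ⟨∅,a,a⟩ to the variable of the constant tuple (a,…,a). All other variables are auxiliary. The set E(C_γ) has one example, namely this formula together with the equalities

y_{z(γ,a,b)} = y_{(a,…,a)} for all a ≠ b.

If α restricts on V to β ≠ γ, the assignment y_z = z_β satisfies the example and agrees with c_α on the attached instances. This proves T1.

Suppose h is compatible with all 2^K examples on V. Any one of them gives a polymorphism that agrees with h on the attached variables. The equalities of all the examples involve only these variables, so this polymorphism satisfies them all. It is then quasi near-unanimity, contrary to the hypothesis. This proves T2, and Proposition 8 applies. ∎

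### 5.2 Two labels: proof of Theorem 2

Constant operations are quasi near-unanimity, so Γ has no constant and no near-unanimity polymorphism. For such a finite Boolean language, Post's classification (Post, 1941; see Böhler et al., 2003) leaves three cases:

1. all polymorphisms are conjunctions of variables;
2. all are disjunctions of variables;
3. all are sums modulo 2 of an odd number of variables and a constant.

Exchanging the two labels reduces case 2 to case 1.

An instance ⟨C,C′,λ⟩ encodes two clauses and the truth table of a binary Boolean function λ. Put c_α(⟨C,C′,λ⟩) = λ(C(α), C′(α)).

This concept is in RL(3,5). Layer 0 has label 0. For t ∈ {0,1,2} and b ∈ {0,1}, not both zero, layer 2t+b has label b. It states that some set of t of the two clauses is satisfied by α and that λ equals b on the indicator vector of this set. The highest true layer comes from the set of all satisfied clauses.

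Write ⟨C⟩ for ⟨C, ∅, first projection⟩. For a clause C and a variable v, let X(λ) = ⟨C, v, λ⟩, with four exceptions: the functions sending (y,u) to 0, y, y∨u and y∨¬u are represented by ⟨∅⟩, ⟨C⟩, ⟨C∨v⟩ and ⟨C∨¬v⟩ respectively. In all cases c_α(X(λ)) = λ(C(α), α_v).

Let P(C,v) consist of all atomic examples R(X(λ¹), …, X(λ^r)) such that (λ¹, …, λ^r) takes values in R at all four inputs. Every c_α is compatible with P(C,v). If h is compatible with P(C,v), then λ ↦ h(X(λ)) is a polymorphism of arity 4.

For a K-clause C, let E(C) contain:

- P(C′,v) for every proper prefix C′ of C, where v is the next variable of C;
- all atomic examples on ⟨∅⟩ and ⟨C⟩ that hold when these instances have labels 0 and 1.

These are O(K) examples, and T1 holds.

For T2, suppose h is compatible with E(C) for every clause C on V. Call a clause C′ *marked* if h(⟨C′⟩) ≠ h(⟨∅⟩). Every clause C on all of V is marked, since the map 0 ↦ h(⟨∅⟩), 1 ↦ h(⟨C⟩) is a polymorphism and so is not constant.

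If C′∨v and C′∨¬v are marked, so is C′. In case 1, the polymorphism given by P(C′,v) yields h(⟨∅⟩) = 0 and

h(⟨C′⟩) = h(⟨C′∨v⟩) ∧ h(⟨C′∨¬v⟩).

In case 3, the identity (y∨u) ⊕ (y∨¬u) ⊕ y = 1 yields

h(⟨C′∨v⟩) ⊕ h(⟨C′∨¬v⟩) ⊕ h(⟨C′⟩) ⊕ h(⟨∅⟩) = 1.

By downward induction the empty clause is marked, which is absurd. This proves T2, and Proposition 8 applies. ∎

## 6 Related work

The compatibility relations and the problem of coherent assumptions come from Bouthinon et al. (2009). Auxiliary variables play a role close to that of abducibles in Kakas & Riguzzi (2000).

Several particular languages have their own literature, including multiple-instance learning (Dietterich et al., 1997), agreement between views (Blum & Mitchell, 1998) and label proportions. For proportions in bags of size at most two, Saket (2021) satisfies a 2/5 fraction of the bags when the target is a halfspace. Guruswami & Saket (2023) prove hardness for disjunctive targets when the hypothesis language is restricted. Wang et al. (2023) give statistical guarantees for supervision through a function of several hidden labels. We know of no earlier classification of all finite languages for this learning problem.

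Several ingredients of our proofs have precedents.

- Forcing with short partial assignments was used by Galesi et al. (2019) to compare proof space and width. It suggested the game of Section 3.2, a bounded form of the Banach–Mazur game.
- Potentials that increase along walks appear in Barto & Kozik (2016).
- Nested domains are combined with near-unanimity in Barto et al. (2012) and Dalmau et al. (2019). The latter paper also reduces a layered consistency condition to F3, and is the closest antecedent of Proposition 7.
- The passage from refutation to learning in Proposition 8 follows the method used by Daniely & Shalev-Shwartz (2016).
- The formulas whose solutions are polymorphisms are the indicator problems of Jeavons et al. (1997).

These constraint satisfaction results concern a network that is given in full. A learner faces exponentially many instances and must label those it has never seen. Proposition 2 and the reduction to types make this possible.

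## 7 Perspectives and Conclusion

For rule lists with a bounded number of layers, quasi near-unanimity separates the finite languages of ambiguous examples that allow learning from those that do not. The separation is unconditional for the mistakes of deterministic learners. For running time, its negative side rests on the random K-SAT assumption.

The learner only evaluates terms on instances. Theorem 1(a) therefore holds for any polynomial family of efficiently computable features. This includes existential conjunctions of at most k atoms over a fixed relational signature, evaluated on finite interpretations.

Several questions remain. The degree of our polynomial is large, and we do not claim a practical algorithm. Our online learner is not shown to be efficient. With more than two labels, we do not determine the boundary for atomic examples alone. Finally, the instances of an example must be listed. For monotone targets it suffices to list the maximal possibilities of a positive example and the minimal possibilities of a negative one, but multi-table examples with exponentially many such possibilities lie outside our results.
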